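# An Osgood criterion for the Maximum Principle with pointwise differentiable state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Pontryagin Maximum Principle remains true when the dynamics are differentiable only along the optimal trajectory. We ask whether the same can be said of the function that defines a state constraint. We consider one Lipschitz state constraint and minimizers that are regular of order $k$. Roughly, this means that near the contact set the control can be varied in both directions, moves the state inward through $k$ integrations, and has some regularity in time. Suppose that at each contact point the constraint function agrees with a $C^1$ function up to an error $O(\rho(r))$ at distance $r$, with no uniformity in the point. For doubling $\rho(r)=o(r)$ we prove that the classical Maximum Principle holds in all such problems if and only if $\int_0\rho(r)^{-1/(2k)}dr=\infty$. In particular, $2k$ pointwise derivatives suffice and $2k-1$ do not. The positive part follows from a Maximum Principle for nondifferentiable constraints, stated with a variant of the Michel–Penot subdifferential. The counterexamples have linear dynamics and quadratic cost. We also construct an everywhere differentiable obstacle and a shortest path around it whose acceleration is not normal to the obstacle on a set of positive length.

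*Keywords:* Optimal control; Pontryagin Maximum Principle; State constraints; Michel–Penot subdifferential; Pointwise differentiability; Obstacle problem

## 1. Introduction

We study how regular the function $g$ must be for the Maximum Principle to hold in the problem

$$
\begin{cases}
\text{Minimize } \psi_0(x(T))\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\subset\mathbb R^m,\quad x(S)=x_0\in\mathbb R^n,\\
\psi_j(x(T))\le 0,\ \ j=1,\dots,l_1,\qquad \varphi_j(x(T))=0,\ \ j=1,\dots,l_2,\\
g(t,x(t))\le 0\ \text{ for all } t\in[S,T].
\end{cases}\tag{P}
$$

For an optimal process $(\bar x,\bar u)$ put

$$A(t)=D_xf(t,\bar x(t),\bar u(t)),\qquad I=\{t: g(t,\bar x(t))=0\}.$$

The classical Pontryagin Maximum Principle (PMP) provides numbers $\lambda_j\ge0$, $\gamma_j$ and a measure $\mu\ge0$ on the contact set $I$, not all zero, with $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$, such that the solution of

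$$p(t)=-\zeta+\int_t^TA(s)^Tp(s)\,ds-\int_{[t,T]}a(s)\,d\mu(s)\tag{1.1}$$

satisfies

$$p(t)\cdot f(t,\bar x(t),\bar u(t))=\max_{u\in U}\,p(t)\cdot f(t,\bar x(t),u)\quad\text{a.e.}\tag{1.2}$$

Here $\zeta$ is the gradient of $\sum\lambda_j\psi_j+\sum\gamma_j\varphi_j$ at $\bar x(T)$, and $a(t)=\nabla_xg(t,\bar x(t))$.

Only derivatives at points of the optimal process enter these relations. Refinements due to Łojasiewicz and Sussmann show that, for $f$, no other derivatives need exist; see Arutyunov and Vinter [1]. Shvartsman [11] treated state constraints in this setting. He also allowed Lipschitz cost and endpoint data, using the Michel–Penot (M–P) subdifferential [9], which reduces to the gradient at every point of differentiability. One hypothesis of continuous differentiability remains in [11], namely that on $g$. Our question is whether it can be removed too.

The known nonsmooth results do not settle this. For Lipschitz $g$, the theorems of Vinter and Pappas [16], Clarke [3], Vinter [15] and Ioffe [8] place $a(t)$ in a set formed from limits of subgradients at neighbouring points. That set need not reduce to the gradient when $g$ is differentiable. Sussmann [13,14] admits very irregular constraints, described by variational generators, and obtains multipliers that are in general only finitely additive.

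We show that differentiability of $g$, even at every point, is not enough. For regular minimizers we determine exactly how much more is required. Pointwise smoothness is measured in the manner of Calderón and Zygmund [2].

**Definition 1.1.** A *gauge* is a continuous, strictly increasing function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(2r)\le C\rho(r)$, and $\rho(r)=o(r)$ as $r\downarrow0$. The function $g$ is *$\rho$-smooth* at $(t,x)$ if there is a function $P$, continuous together with $\nabla_xP$, such that

$$g(s,y)-P(s,y)=O\big(\rho(|s-t|+|y-x|)\big)\quad\text{as }(s,y)\to(t,x).$$

The function $P$ and the implied constant may depend on the point in any way. Both $C^1$ functions and functions having a Taylor polynomial with remainder $O(\rho)$ are $\rho$-smooth.

Recall that the M–P derivative of a Lipschitz function is

$$d^\circ\psi(x,h)=\sup_e\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big[\psi(x+\varepsilon(e+h))-\psi(x+\varepsilon e)\big],$$

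and that $\partial^\circ\psi(x)$ is the compact convex set with support function $d^\circ\psi(x,\cdot)$. For the state constraint we let the time vary in a small window.

**Definition 1.2.** Write $(s,\varepsilon)\Rightarrow t$ if $\varepsilon\downarrow0$ and $\rho(|s-t|)/\varepsilon\to0$. For $t\in I$ set

$$q_t(h)=\sup_{e\in\mathbb R^n}\ \limsup_{(s,\varepsilon)\Rightarrow t}\frac{g(s,\bar x(s)+\varepsilon(e+h))-g(s,\bar x(s)+\varepsilon e)}{\varepsilon},$$

$$\partial^\rho g(t)=\{a:\ a\cdot h\le q_t(h)\text{ for all }h\}.$$

We use the following hypotheses, in which $K$ and $\varepsilon_0$ are positive constants.

(H1) $f$ is measurable in $t$ and continuous in $(x,u)$.

(H2) For a.e. $t$ the map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$. There is $K_f\in L^1$ such that $|f(t,\bar x(t)+y,\bar u(t))-\dot{\bar x}(t)|\le K_f(t)|y|$ for $|y|\le\varepsilon_0$.

(H3) The functions $\psi_j,\varphi_j$ are Lipschitz near $\bar x(T)$. The function $g$ is continuous, and $K$-Lipschitz in $x$ in a tube around $\bar x$.

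**Definition 1.3.** The process $(\bar x,\bar u)$ is *regular of order $k$* if there are a finite union $N$ of open intervals, $I\subset N\subset(S,T)$, and bounded measurable functions $v:N\to\mathbb R^m$ and $b_0,\dots,b_{k-1}:N\to\mathbb R^n$ with the following properties.

(R1) $A$ and $\dot{\bar x}$ are bounded on $N$. For a.e. $t\in N$ and all $|y|,|\alpha|\le\varepsilon_0$ we have $\bar u(t)+\alpha v(t)\in U$ and

$$|f(t,\bar x(t)+y,\bar u(t)+\alpha v(t))-\dot{\bar x}(t)-A(t)y-\alpha b_0(t)|\le K(|y|^2+\alpha^2).$$

(R2) For $i\le k-2$ the function $b_i$ is absolutely continuous and $b_{i+1}=Ab_i-\dot b_i$ a.e. The function $b:=b_{k-1}$ is left-continuous and of bounded variation.

(R3) Let $W(t)$ be the span of $b_0(t),\dots,b_{k-2}(t)$. If $t\in N$, $w\in W(t)$ and $|y|,|w|\le\varepsilon_0$, then

$$|g(t,\bar x(t)+y+w)-g(t,\bar x(t)+y)|\le K(|y|^2+|w|^2).$$

(R4) If $s,t\in N$, $|s-t|\le\varepsilon_0$, $|x-\bar x(s)|\le\varepsilon_0$ and $0\le\alpha\le\varepsilon_0$, then

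$$g(s,x+\alpha b(t))\le g(s,x)-\alpha .$$

For smooth data, and after scaling $v$, (R3) and (R4) amount to $\nabla_xg\cdot b_i=0$ for $i\le k-2$ and $\nabla_xg\cdot b<0$. This is the usual notion of a constraint of order $k$, see [7]. For $k=1$ condition (R3) is void.

As in [11], a *Pontryagin local minimizer* is a feasible process that is optimal among feasible processes for which $\|x-\bar x\|_C+\operatorname{meas}\{u\ne\bar u\}$ is small. Every strong local minimizer has this property.

**Theorem 1.4.** *Let $(\bar x,\bar u)$ be a Pontryagin local minimizer for (P) that satisfies (H1)–(H3) and is regular of order $k$. Let $\rho$ be a gauge such that*

$$\int_0^1\rho(r)^{-1/(2k)}\,dr=\infty.\tag{1.3}$$

*Then (1.1) and (1.2) hold with:*

*(a) numbers $\lambda_0,\dots,\lambda_{l_1}\ge0$ and $\gamma_1,\dots,\gamma_{l_2}$, not all zero, such that $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$;*

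*(b) a vector $\zeta\in\partial^\circ\big(\sum\lambda_j\psi_j+\sum\gamma_j\varphi_j\big)(\bar x(T))$;*

*(c) a finite Borel measure $\mu\ge0$ on $I$ and a Borel function $a$ with $a(t)\in\partial^\rho g(t)$ for $\mu$-a.e. $t$.*

*If $g$ is $\rho$-smooth at $(t,\bar x(t))$ for every $t\in I$, then $a(t)=\nabla_xg(t,\bar x(t))$ for $\mu$-a.e. $t$.*

Regularity can be deduced from optimality in the obstacle problem for strings and splines:

$$
\begin{cases}
\text{Minimize } \int_S^T\big(\tfrac12|X^{(k)}|^2+V(t,X)\big)\,dt\ \text{ over } X\in W^{k,2}([S,T];\mathbb R^m),\\
X,\dot X,\dots,X^{(k-1)}\text{ prescribed at } S\text{ and }T,\qquad g(t,X(t))\le0\ \text{ for all }t.
\end{cases}\tag{Q}
$$

This is a case of (P), with control $X^{(k)}$ and the cost as an extra state. Put

$$g^0(t,h)=\limsup_{s\to t,\ X\to\bar X(t),\ \varepsilon\downarrow0}\varepsilon^{-1}[g(s,X+\varepsilon h)-g(s,X)].$$

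**Corollary 1.5.** *Let $V$ be of class $C^2$, let $g$ be locally Lipschitz, and let $\bar X$ be a minimizer for (Q). Suppose that $I\subset(S,T)$ and that for each $t\in I$ there is $h$ with $g^0(t,h)<0$. Then the process is regular of order $k$. If moreover $g$ is $\rho$-smooth at all contact points, for a gauge satisfying (1.3), then*

$$(-1)^k\bar X^{(2k)}+\nabla_XV(t,\bar X)=-\nabla_Xg(t,\bar X)\,\mu\tag{1.4}$$

*in the sense of distributions, for some measure $\mu\ge0$ on $I$.*

The Osgood-type condition (1.3) is also necessary.

**Theorem 1.6.** *Let $k\ge1$ and let $\rho$ be a gauge for which the integral in (1.3) converges. There is a problem (Q), with $m=2$ and $V=X_2$, such that:*

*(a) $g$ is Lipschitz, and is differentiable and $\rho$-smooth at every point;*

*(b) there is a unique global minimizer, and it is regular of order $k$;*

*(c) this minimizer satisfies neither (1.4) nor the classical PMP, for any choice of multipliers.*

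Thus for $\rho(r)=r^{2k}\log^\beta(1/r)$ near zero, the principle holds in all regular problems of order $k$ exactly when $\beta\le2k$. For $\beta>2k$, the function $g$ that we construct has Peano derivatives up to order $2k-1$ everywhere. It also shows that $\partial^\rho g$ cannot be replaced by the ordinary M–P subdifferential in Theorem 1.4.

The exponent has a simple explanation. Displacing the trajectory by $\varepsilon$ during a time $R$ costs about $\varepsilon^2R^{1-2k}$. This is comparable to the first-order cost $\varepsilon R$ when $R=\varepsilon^{1/(2k)}$. A variation of size $\varepsilon$ therefore feels the constraint over a window of that length, and small bumps inside the window can act as dry friction. Related effects are known for Γ-limits of obstacles [4] and for oscillating energies [10]. Here they occur for one fixed differentiable obstacle.

Theorem 1.4 does not contain the theorem of [11], which has no regularity hypothesis and allows several state constraints and a nonsmooth integral cost. Some such hypothesis is unavoidable here: without it the PMP can fail even if $g$ has Taylor expansions of all orders at every point (Section 5.3).

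Section 2 treats the set $\partial^\rho g$ and constructs the cutoff functions on which the proof rests. Section 3 constructs variations. Theorem 1.4 and Corollary 1.5 are proved in Section 4. Section 5 contains the counterexamples, and the obstacle used there is built in Appendix A.

## 2. The subdifferential $\partial^\rho g$ and cutoff functions

**Proposition 2.1.** *Assume (H3) and regularity of order $k$. Let $\rho$ be any gauge and let $t\in I$.*

*(a) The function $q_t$ is sublinear, $|q_t(h)|\le K|h|$, and $q_t(h)$ is Borel in $t$.*

*(b) If $g$ is $\rho$-smooth at $(t,\bar x(t))$, then $\partial^\rho g(t)=\{\nabla_xg(t,\bar x(t))\}$.*

*(c) $q_t(h+w+\alpha b(t))\le q_t(h)-\alpha$ for all $h\in\mathbb R^n$, $w\in W(t)$ and $\alpha\ge0$.*

**Proof.** (a) The bound follows from (H3), and homogeneity from rescaling $\varepsilon$ and $e$. For subadditivity, split the increment from $e$ to $e+h+h'$ at $e+h$.

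The upper limit in Definition 1.2 is the limit, as $\kappa\downarrow0$, of the supremum over $\varepsilon<\kappa$ and $\rho(|s-t|)<\kappa\varepsilon$. This supremum is lower semicontinuous in $t$. By (H3), it suffices to take $e$ in a countable dense set. Hence $q_t(h)$ is Borel.

(b) The arc $\bar x$ is Lipschitz near $t$ and $\rho$ is doubling. At the points occurring in Definition 1.2 we therefore have

$$g-P=O\big(\rho(|s-t|)+\rho(\varepsilon)\big)=o(\varepsilon).$$

Hence $q_t(h)=\nabla_xP(t,\bar x(t))\cdot h$, and $\nabla_xP=\nabla_xg$ at this point.

(c) Condition (R4) gives $q_t(b(t))\le-1$. Condition (R3) and the continuity of $b_0,\dots,b_{k-2}$ give $q_t(w)\le0$. Now use sublinearity. □

The next lemma is the only place where (1.3) is used.

**Lemma 2.2.** *Assume (1.3). Let $\nu$ be a finite Borel measure on $\mathbb R$, and let $F\subset\mathbb R$ be a closed set with bounded complement $O$. There exist $r_i\downarrow0$ and $\chi_i\in C_c^\infty(\mathbb R;[0,1])$ such that:*

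*(a) $\chi_i(t)=1$ if $\operatorname{dist}(t,F)\ge r_i$, and $\chi_i(t)=0$ if $\operatorname{dist}(t,O)>\rho(r_i)^{1/(2k)}$;*

*(b) $\limsup_i\int\chi_i\,d\nu\le\nu(O)$ and $\operatorname{meas}\{\chi_i^{(k)}\ne0\}\to0$;*

*(c) $\rho(r_i)\big(\|\chi_i^{(k)}\|_{L^2}^2+\|\chi_i^{(k)}\|_\infty+\|\chi_i\|_{C^{k-1}}^2\big)\to0$.*

**Proof.** Put $\sigma=\rho^{1/(2k)}$, $d=\operatorname{dist}(\cdot,F)$ and

$$\mathcal M(t)=1+\sup_{R>0}\frac{\nu([t-R,t+R])}{2R}.$$

The weak $(1,1)$ estimate for the maximal function of a measure (see [12]) gives $\operatorname{meas}\{\mathcal M>s\}\le C/s$ for $s\ge2$. Since $O$ is bounded, $\mathcal M^{1-1/(2k)}$ is integrable on $O$.

For $r>0$ the set $P_r=\{d=r\}$ is finite. Let

$$n(r)=\sum_{t\in P_r}\mathcal M(t)^{1-1/(2k)}.$$

Changing variables on each half of each component of $O$, we find

$$\int_0^\infty n(r)\,dr=\int_O\mathcal M^{1-1/(2k)}\,dt<\infty.$$

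Since $\int_0^1dr/\sigma=\infty$, there is a sequence $r_i\downarrow0$ with $\sigma(r_i)n(r_i)\to0$.

Fix $r=r_i$. For $t\in P_r$ set $R_t=\sigma(r)\mathcal M(t)^{-1/(2k)}$. Then $R_t\le\sigma(r)\le1$ for large $i$, and

$$\sum_{t\in P_r}\big(\nu([t-R_t,t+R_t])+2R_t\big)\le2\sigma(r)n(r),\qquad \rho(r)\sum_{t\in P_r}R_t^{1-2k}=\sigma(r)n(r).\tag{2.1}$$

The set $E=\{d\ge r\}$ is a finite union of compact intervals with endpoints in $P_r$. Put $\chi_i=1$ on $E$, and also on each complementary interval $(t,t')$ with $t'-t\le R_t+R_{t'}$. On every other complementary interval, let $\chi_i$ fall from $1$ to $0$ within distance $R_t$ of each finite endpoint $t$, following a rescaled copy of one fixed smooth step, and let it vanish elsewhere.

Outside $E$ the function $\chi_i$ is supported in the intervals $[t-R_t,t+R_t]$. This and the first relation in (2.1) give (a) and (b).

The transition intervals do not overlap, and on them $|\chi_i^{(j)}|\le CR_t^{-j}$ for $j\le k$. Each of the three terms in the bracket in (c) is therefore at most $C(1+\sum R_t^{1-2k})$. The second relation in (2.1) gives (c). □

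## 3. Construction of variations

Throughout this section we assume (H1)–(H3) and regularity of order $k$. Let $\Phi(t,s)$ be the transition matrix of $\dot y=Ay$, and put

$$Y[\phi](t)=\int_S^t\Phi(t,s)\phi(s)\,ds .$$

Let $\nu$ be the sum of Lebesgue measure on $N$ and the total variation measure of $b$ on $N$. We extend $v$ and the $b_i$ by zero outside $N$.

For a control $u(\cdot)$ write

$$\Delta_u(t,y)=f(t,\bar x(t)+y,u(t))-f(t,\bar x(t)+y,\bar u(t)),\qquad\Delta_u(t)=\Delta_u(t,0).$$

Call $u$ *tame* if $\Delta_u(t,y)$ is bounded for $|y|\le\varepsilon_0$ and tends to $\Delta_u(t)$ as $y\to0$, uniformly in $t$. By (H1) and Egorov's theorem, every control becomes tame after it is replaced by $\bar u$ on a set of arbitrarily small measure. Further replacements of this kind preserve tameness.

Let $\mathcal Y$ be the convex cone generated by the functions $Y[\Delta_u]$ with $u$ tame.

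The first lemma is an integration by parts of the kind introduced by Goh [5].

**Lemma 3.1.** *For $c\in C_c^\infty(N)$, the function $y_c=Y[c^{(k)}b_0]$ lies in the uniform closure of $\mathcal Y$. Moreover,*

$$y_c=w_c+cb+\tilde y_c,\qquad w_c=\sum_{i=0}^{k-2}c^{(k-1-i)}b_i,\qquad|\tilde y_c(t)|\le C_1\int_{[S,t)}|c|\,d\nu,\tag{3.1}$$

*where $C_1$ does not depend on $c$.*

**Proof.** For small $\alpha>0$, the control $u=\bar u+\alpha c^{(k)}v$ has $\Delta_u=\alpha c^{(k)}b_0+O(\alpha^2)$ by (R1). Its tame modifications show that $Y[\Delta_u]$ lies in the closure of $\mathcal Y$. Divide by $\alpha$ and let $\alpha\downarrow0$.

By (R2), a telescoping sum gives $\dot w_c=Aw_c+c^{(k)}b_0-\dot cb$. Hence $y_c-w_c=Y[\dot cb]$. Integrating by parts,

$$Y[\dot cb](t)=c(t)b(t)-\int_{[S,t)}c(s)\,\Phi(t,s)\,\big(db(s)-A(s)b(s)\,ds\big).$$

This proves (3.1). □

Next we show that a violation of the linearized constraint can be repaired, outside a small set, at a price proportional to its integral. For continuous $y$ put

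$$\mathcal Q(y)=\int_I\max\{q_t(y(t)),0\}\,d\nu(t).$$

**Lemma 3.2.** *There is a constant $C_2$ with the following property. For $y\in\mathcal Y$ and $\delta>0$ there is $\Lambda$ such that, for every $\tau>0$, some $z\in\mathcal Y$ satisfies:*

*(a) $|z(T)-y(T)|\le C_2(\mathcal Q(y)+\delta)$;*

*(b) $\operatorname{dist}(z(t),W(t))\le\Lambda$ for all $t\in N$;*

*(c) $\nu\{t\in I:\ q_t(z(t))>-\delta\}<\tau$.*

**Proof.** Put $K_1=KC_1$ and define on $N$

$$\omega(t)=2\delta+1_I(t)\max\{q_t(y(t)),0\},\qquad\bar c(t)=\omega(t)+K_1e^{K_1\nu([S,t))}\int\omega\,d\nu .$$

We have $\int_{[S,t)}K_1e^{K_1\nu([S,s))}d\nu(s)\le e^{K_1\nu([S,t))}-1$. Consequently

$$\bar c(t)\ge\omega(t)+K_1\int_{[S,t)}\bar c\,d\nu,\qquad\int\bar c\,d\nu\le C(\mathcal Q(y)+\delta),\tag{3.2}$$

with $C$ independent of $y$ and $\delta$.

Choose $c_j\in C_c^\infty(N)$ with $0\le c_j\le\sup\bar c$ and $c_j\to\bar c$ in $L^1(\nu)$. Put $z_j=y+y_{c_j}$. By (3.1) and (3.2), these functions satisfy (a) for large $j$, with $C_2=CC_1+1$. They satisfy (b) with a bound independent of $j$.

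By Proposition 2.1,

$$q_t(z_j(t))\le q_t(y(t))-c_j(t)+K_1\int_{[S,t)}c_j\,d\nu\qquad(t\in I).$$

The right side converges in $\nu$-measure to a function not exceeding $-2\delta$. So for large $j$ we have $q_t(z_j(t))\le-3\delta/2$ outside a set of $\nu$-measure less than $\tau$. Finally, approximate $z_j$ uniformly by an element of $\mathcal Y$, and enlarge $C_2$ and $\Lambda$ by one. □

The last lemma turns first-order variations into processes. It uses chattering controls, as in [14], and does not require uniqueness of trajectories.

**Lemma 3.3.** *Let $D$ be a compact convex subset of a Euclidean space, and let $\Pi:D\times\mathbb R^n\to D$ be continuous. Let*

$$z_\eta=\sum_{l=1}^L\vartheta_l(\eta)Y[\Delta_{u^l}],\qquad\eta\in D,$$

*where the $u^l$ are tame and the $\vartheta_l\ge0$ are continuous. Let $\varepsilon_i\downarrow0$, and let $c_i\in C_c^\infty(N)$ be uniformly bounded functions with*

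$$\varepsilon_i\big(\|c_i^{(k)}\|_{L^2}^2+\|c_i^{(k)}\|_\infty+\|c_i\|_{C^{k-1}}^2\big)\to0,\qquad\operatorname{meas}\{c_i^{(k)}\ne0\}\to0.\tag{3.3}$$

*Then for large $i$ there are $\eta_i\in D$ and processes $(x_i,u_i)$ with $x_i(S)=x_0$ such that*

$$\Pi(\eta_i,x_i(T))=\eta_i,\qquad\operatorname{meas}\{u_i\ne\bar u\}\to0,\qquad\|x_i-\bar x-\varepsilon_i(z_{\eta_i}+y_{c_i})\|_C=o(\varepsilon_i).$$

**Proof.** We omit the index $i$. Divide $[S,T]$ into equal cells. In each cell lay off consecutive intervals of relative lengths $\varepsilon\vartheta_1(\eta),\dots,\varepsilon\vartheta_L(\eta)$, and let $E_l$ be the union of the $l$-th intervals.

The function $1_{E_l}-\varepsilon\vartheta_l(\eta)$ is bounded by one and has zero mean on each cell. Approximating $\Phi(S,\cdot)\Delta_{u^l}$ in $L^1$ by continuous functions, we see that for sufficiently small cells

$$\big\|Y[(1_{E_l}-\varepsilon\vartheta_l(\eta))\Delta_{u^l}]\big\|_C\le\varepsilon^2\quad\text{for all }\eta\text{ and }l.\tag{3.4}$$

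Let $u_\eta=u^l$ on $E_l$, and $u_\eta=\bar u+\varepsilon c^{(k)}v$ elsewhere. For large $i$ it takes values in $U$, and it differs from $\bar u$ on a set of measure $o(1)$.

For a continuous function $e$ with $\|e\|_C\le\varepsilon$, define

$$\xi=\varepsilon(z_\eta+y_c)+e,\qquad\mathcal T(\eta,e)=Y\big[f(\cdot,\bar x+\xi,u_\eta)-\dot{\bar x}-A\xi\big]-\varepsilon(z_\eta+y_c).$$

If $\mathcal T(\eta,e)=e$, then $(\bar x+\xi,u_\eta)$ is a process starting at $x_0$. By (3.1) and (3.3), we have $\|\xi\|_C^2=o(\varepsilon)$, and $|\xi|\le C\varepsilon$ outside $N$.

By (3.4), $\mathcal T(\eta,e)=Y[\mathcal R]+O(\varepsilon^2)$, where

$$\mathcal R=f(\cdot,\bar x+\xi,u_\eta)-\dot{\bar x}-A\xi-\sum_l1_{E_l}\Delta_{u^l}-\varepsilon c^{(k)}b_0 .$$

We claim that $\|\mathcal R\|_{L^1}=o(\varepsilon)$, uniformly in $(\eta,e)$. Put $\mathcal R_0=f(\cdot,\bar x+\xi,\bar u)-\dot{\bar x}-A\xi$. Its $L^1$ norm is $o(\varepsilon)$: on $N$ by (R1), and outside $N$ by (H2) and dominated convergence. There are three regions to consider.

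- On $E_l$ we have $\mathcal R-\mathcal R_0=\Delta_{u^l}(t,\xi)-\Delta_{u^l}(t)-\varepsilon c^{(k)}b_0$. This tends to zero uniformly, and $\operatorname{meas}E_l=O(\varepsilon)$.
- On the rest of $N$, (R1) gives $|\mathcal R|\le K(|\xi|^2+\varepsilon^2|c^{(k)}|^2)$. The integral of this bound is $o(\varepsilon)$ by (3.3).
- At all remaining times $\mathcal R=\mathcal R_0$.

This proves the claim. Hence, for large $i$, the map

$$(\eta,e)\mapsto\big(\Pi(\eta,\bar x(T)+\xi(T)),\ \mathcal T(\eta,e)\big)$$

sends $D\times\{\|e\|_C\le\varepsilon\}$ into itself. The integrands have a common integrable bound, and $1_{E_l}$ depends continuously on $\eta$ in measure. So the map is continuous and has relatively compact range. Schauder's theorem gives a fixed point, at which $\|e\|_C=o(\varepsilon)$. □

## 4. The proof of the Maximum Principle for problems (P) and (Q)

We may assume that $\psi_0(\bar x(T))=0$, discard the inactive endpoint inequalities, and extend $\psi=(\psi_j)$ and $\varphi=(\varphi_j)$ to Lipschitz maps on $\mathbb R^n$.

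Let $D=\Sigma\times\mathbb B$, where $\Sigma$ is the unit simplex in $\mathbb R^{l_1+1}$ and $\mathbb B$ is the closed unit ball in $\mathbb R^{l_2}$. For $\eta=(\alpha,\gamma)\in D$ put

$$\lambda=(1-|\gamma|)\alpha,\qquad\mathcal L_\eta=\lambda\cdot\psi+\gamma\cdot\varphi,\qquad\ell_\eta(h)=d^\circ\mathcal L_\eta(\bar x(T),h).$$

Note that $(\lambda,\gamma)\ne0$. The function $\ell_\eta(h)$ is continuous in $\eta$ and sublinear in $h$. Let $K_2$ be a common Lipschitz constant of the $\mathcal L_\eta$, and set $M=K_2C_2$.

We shall prove that for some $\eta\in D$

$$\ell_\eta(y(T))+M\mathcal Q(y)\ge0\quad\text{for all }y\in\mathcal Y.\tag{4.1}$$

First we check that this implies Theorem 1.4.

### 4.1. Multipliers

The left side of (4.1) is a continuous sublinear functional of the pair $(y(T),y)\in\mathbb R^n\times L^1(I,\nu;\mathbb R^n)$. It is nonnegative on a convex cone. By the Hahn–Banach theorem it has a linear minorant $(\zeta,\xi)\in\mathbb R^n\times L^\infty$ that is nonnegative on this cone.

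The minorant property gives $\zeta\in\partial^\circ\mathcal L_\eta(\bar x(T))$ and

$$\xi(t)\cdot h\le M\max\{q_t(h),0\}\quad\text{for all }h,\text{ for }\nu\text{-a.e. }t\in I.$$

The right side is the support function of the compact convex set $[0,M]\,\partial^\rho g(t)$. By measurable selection we can write $\xi=\beta a$, where $0\le\beta\le M$ and $a(t)\in\partial^\rho g(t)$. Put $\mu=\beta\nu$ on $I$, and

$$p(s)=-\Phi(T,s)^T\zeta-\int_{[s,T]}\Phi(t,s)^Ta(t)\,d\mu(t).$$

Fubini's theorem shows that $p$ satisfies (1.1). It also shows that, for tame $u$ and $y=Y[\Delta_u]$,

$$0\le\zeta\cdot y(T)+\int a\cdot y\,d\mu=-\int_S^Tp\cdot\Delta_u\,dt.$$

Apply this to all tame modifications of a constant control $u\in U$. We obtain $p\cdot\Delta_u\le0$ a.e. Letting $u$ run over a countable dense subset of $U$ gives (1.2). The last assertion of Theorem 1.4 follows from Proposition 2.1(b).

### 4.2. Proof of (4.1)

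Suppose that (4.1) fails for every $\eta$. We construct feasible processes that are arbitrarily close to $(\bar x,\bar u)$ and have smaller cost.

*Step 1: a family of variations.* By compactness there are a relatively open cover $D_1,\dots,D_J$ of $D$, functions $y_j\in\mathcal Y$ and a number $\delta>0$ such that

$$\ell_\eta(y_j(T))+M\mathcal Q(y_j)\le-(M+1)\delta\quad\text{for }\eta\in D_j.$$

Let $\Lambda$ be a common bound from Lemma 3.2 for the $y_j$. Put $\Gamma=K\Lambda+\delta$, and then choose $\tau>0$ so that

$$\max\{K,K_2\}\,C_1\Gamma(J+1)\tau\le\delta/4.\tag{4.2}$$

Let $z_j$ be the functions given by Lemma 3.2. Using a partition of unity subordinate to the cover, put $z_\eta=\sum\theta_j(\eta)z_j$. By convexity, for all $\eta\in D$,

$$\ell_\eta(z_\eta(T))\le-\delta,\qquad\operatorname{dist}(z_\eta(t),W(t))\le\Lambda\quad(t\in N).\tag{4.3}$$

Moreover, $q_t(z_\eta(t))\le-\delta$ for all $\eta$ and all $t$ in a set $I'\subset I$ with $\nu(I\setminus I')<J\tau$.

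*Step 2: a closed set of good times.* For small $\kappa>0$, let $I_\kappa$ consist of those $t\in I$ for which

$$g(s,\bar x(s)+\varepsilon z_\eta(s))\le-\delta\varepsilon/2\quad\text{whenever }\eta\in D,\ \ 0<\varepsilon<\kappa,\ \ \rho(|s-t|)<\kappa\varepsilon.\tag{4.4}$$

The sets $I_\kappa$ are closed and increase as $\kappa\downarrow0$. They cover $I'$. To see this, take $e=0$ in Definition 1.2, recall that $g(s,\bar x(s))\le0$, and use (H3) and the compactness of $\{z_\eta\}$ in $C$ to obtain uniformity in $\eta$.

Fix $\kappa$ with $\nu(I\setminus I_\kappa)<J\tau$. Choose $\kappa'>0$ so that the $2\kappa'$-neighbourhood of $I$ lies in $N$ and $\nu\{0<\operatorname{dist}(\cdot,I)<\kappa'\}<\tau$. Set

$$F=I_\kappa\cup\{t\in\mathbb R:\operatorname{dist}(t,I)\ge\kappa'\}.$$

Then $\nu(\mathbb R\setminus F)<(J+1)\tau$.

Take $r_i$ and $\chi_i$ from Lemma 2.2, and put

$$\varepsilon_i=\rho(r_i)/\kappa,\qquad c_i=\Gamma\chi_i .$$

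For large $i$ we have $c_i\in C_c^\infty(N)$, and (3.3) holds. By (3.1) and (4.2),

$$\max\{K,K_2\}\,\|\tilde y_{c_i}\|_\infty\le\delta/4\quad\text{for large }i.\tag{4.5}$$

Apply Lemma 3.3 with

$$\Pi(\eta,x)=\big(\operatorname{proj}_\Sigma(\alpha+\psi(x)),\ \operatorname{proj}_{\mathbb B}(\gamma+\varphi(x))\big).$$

We obtain points $\eta_i$ and processes $(x_i,u_i)$ with $\|x_i-\bar x\|_C+\operatorname{meas}\{u_i\ne\bar u\}\to0$.

*Step 3: the state constraint.* Let $s\in N$, and use the decomposition (3.1). The term $\varepsilon_iw_{c_i}$ changes $g$ by $o(\varepsilon_i)$, by (R3) and (3.3). The term $\varepsilon_i\tilde y_{c_i}$ is controlled by (4.5), and the term $\varepsilon_ic_ib$ by (R4). Thus, uniformly in $s$,

$$g(s,x_i(s))\le g(s,\bar x(s)+\varepsilon_iz_{\eta_i}(s))-\varepsilon_ic_i(s)+\delta\varepsilon_i/4+o(\varepsilon_i).$$

There are three cases.

- If $\operatorname{dist}(s,I_\kappa)<r_i$, then (4.4) applies. The right side is at most $-\delta\varepsilon_i/4+o(\varepsilon_i)$.
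- If $\operatorname{dist}(s,F)\ge r_i$, then $c_i(s)=\Gamma$. By (4.3) and (R3), the first term is at most $K\Lambda\varepsilon_i+O(\varepsilon_i^2)$. The right side is therefore at most $-3\delta\varepsilon_i/4+o(\varepsilon_i)$.
- Every other $s\in[S,T]$ has $\operatorname{dist}(s,I)\ge\kappa'/2$ for large $i$. At such times $g(s,\bar x(s))$ is bounded above by a negative constant.

Hence $x_i$ satisfies the state constraint for large $i$.

*Step 4: the endpoint constraints.* As in Halkin's multiplier rule [6], these are obtained from a fixed point. Pass to a subsequence with $\eta_i\to\eta$. Since $y_{c_i}(T)=\tilde y_{c_i}(T)$, relations (4.3) and (4.5) give

$$\limsup_i\varepsilon_i^{-1}\mathcal L_{\eta_i}(x_i(T))\le\ell_\eta(z_\eta(T))+\delta/4<0 .$$

So $\mathcal L_{\eta_i}(x_i(T))<0$ for large $i$.

Write $\eta_i=(\alpha,\gamma)$ and $x=x_i(T)$. The equation $\Pi(\eta_i,x)=\eta_i$ says that $\alpha$ maximizes $\alpha\cdot\psi(x)$ on $\Sigma$, and that $\gamma$ maximizes $\gamma\cdot\varphi(x)$ on $\mathbb B$.

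If $\varphi(x)\ne0$, then $|\gamma|=1$ and $\mathcal L_{\eta_i}(x)=|\varphi(x)|>0$, which is impossible. Therefore $\varphi(x)=0$ and $(1-|\gamma|)\max_j\psi_j(x)<0$. It follows that $\psi_j(x)<0$ for all $j$, including $j=0$. The discarded inequalities hold by continuity.

This contradicts local minimality, and Theorem 1.4 is proved. □

### 4.3. Problem (Q)

**Proof of Corollary 1.5.** Let $\mathcal E$ denote the distribution on the left of (1.4). It vanishes outside $I$.

Fix $t\in I$. The set $\{h:g^0(t,h)<0\}$ is open and nonempty, so it contains a basis. Let $h$ belong to this basis, and let $c\ge0$ be smooth and supported close to $t$. Then $\bar X+\varepsilon ch$ is feasible for small $\varepsilon>0$, so $h\cdot\mathcal E\ge0$ near $t$. Thus $\mathcal E$ is a finite measure, and $\bar X^{(2k-1)}$ has bounded variation.

The function $g^0$ is upper semicontinuous, and sublinear in $h$. A partition of unity therefore yields a smooth $v$ with $g^0(t,v(t))\le-2$ on $I$.

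Take the state $(X,\dots,X^{(k-1)},x^0)$, where $\dot x^0=\frac12|u|^2+V$ and $u=X^{(k)}$. Condition (R1) holds with $b_0=(0,\dots,0,v,\bar u\cdot v)$. The recursion in (R2) gives functions $b_i$ with the following components:

- the $X$-component is $0$ for $i\le k-2$, and is $v$ for $i=k-1$;
- the $x^0$-component is $(-1)^i(\bar u\cdot v)^{(i)}$;
- the remaining components are smooth.

This proves (R2) and (R3). Condition (R4) follows by compactness of $I$, for small $N$ and $\varepsilon_0$.

Now let $p=(p_0,\dots,p_{k-1},p^0)$ satisfy (1.1) and (1.2) with $a=\nabla_xg$. Then

$$p^0=-\lambda_0,\qquad p_{k-1}=\lambda_0\bar u,\qquad\dot p_j=-p_{j-1}\ \ (j\ge1),\qquad dp_0=\lambda_0\nabla_XV\,dt+\nabla_Xg\,d\mu .$$

Hence

$$\lambda_0\mathcal E+\nabla_Xg\,\mu=0.\tag{4.6}$$

If $\lambda_0=0$, then $p=0$ a.e., and so $\gamma=0$. Theorem 1.4 excludes this. Dividing (4.6) by $\lambda_0$ gives (1.4). □

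## 5. Counterexamples

Fix $k$, and a gauge $\rho$ for which the integral in (1.3) converges.

Every interval $Q$ has $k$ Gauss nodes $s_i$ and positive weights $\omega_i$, with $\sum\omega_i=1$, such that $\sum\omega_iP(s_i)$ is the mean of $P$ over $Q$ for every polynomial $P$ of degree less than $k$. By equivalence of norms and scaling, there is $c_k\in(0,1]$ such that

$$\sum\omega_i|P(s_i)|\ge c_k\max_Q|P|$$

for these polynomials. Put $H=(4^k+16)/c_k$.

**Lemma 5.1.** *There are a closed set $F\subset\mathbb R$, an integer $j_0$ and a Lipschitz function $G:\mathbb R^2\to\mathbb R$ with the following properties. The measure of $F\cap[0,1]$ can be taken as close to $1$ as we please.*

*(a) $G(t,0)=0$ for all $t$, and $G$ is $C^\infty$ outside $F\times\{0\}$. Near each point $(t_0,0)$ with $t_0\in F$,*

$$G(t,\xi)=\xi+O(\rho(|t-t_0|)).$$

*(b) Every dyadic interval $Q$ of length $\delta=2^{-j}$, $j\ge j_0$, is of one of two types:*

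- *type 1: $G(t,\xi)\ge0$ for all $t\in Q$;*
- *type 2: $G(s,\xi)\ge|\xi|-(2\delta)^{2k}$ at each Gauss node $s$ of $Q$.*

*These inequalities hold for $|\xi|\le H(2\delta)^{2k}$, and for all $\xi$ if $j=j_0$.*

The proof is in Appendix A.

We use the lemma through a stopping argument. Let $y=(y_1,y_2)$ be a bounded function on $[0,1]$ with $y_2\ge G(t,y_1)$. Call a dyadic interval $Q\subset[0,1]$ of length $\delta\le2^{-j_0}$ *large* if $\sup_Q|y_1|\ge H\delta^{2k}$. Let $\mathcal D$ be the family of maximal large intervals. They have disjoint interiors.

If $Q\in\mathcal D$, then either $\delta=2^{-j_0}$ or the parent of $Q$ is not large. In both cases Lemma 5.1(b) applies to the values of $y_1$ on $Q$. At a point lying in no large interval we have $y_1=0$, and hence $y_2\ge0$.

Let $\mathcal D_2$ consist of the intervals in $\mathcal D$ that are not of type 1. We have shown that

$$y_2\ge0\quad\text{outside }\textstyle\bigcup\mathcal D_2,\tag{5.1}$$

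$$y_2(s)\ge|y_1(s)|-(2\delta)^{2k}\quad\text{at the Gauss nodes of each }Q\in\mathcal D_2.\tag{5.2}$$

### 5.1. Proof of Theorem 1.6

Let $[S,T]=[-1,2]$ and $d_0(t)=\operatorname{dist}(t,[0,1])$. Define

$$g(t,X)=G(t,X_1)-X_2-d_0(t)^{2k},\qquad\bar X(t)=\Big(0,\ \frac{(-1)^{k+1}}{(2k)!}\,d_0(t)^{2k}\Big).$$

Prescribe the boundary values of $\bar X$. Assertion (a) follows from Lemma 5.1(a). The contact set is $I=[0,1]$, and

$$\mathcal E=(-1)^k\bar X^{(2k)}+(0,1)=(0,1_{[0,1]}).$$

Let $X=\bar X+y$ be feasible. Its cost exceeds that of $\bar X$ by

$$\tfrac12\int_{-1}^2|y^{(k)}|^2dt+\int_0^1y_2\,dt,\tag{5.3}$$

and $y_2\ge G(t,y_1)$ on $[0,1]$.

Take $Q\in\mathcal D_2$, of length $\delta$. On $Q$, the function $y$ differs from a polynomial of degree less than $k$ by at most

$$\beta=\delta^{k-1/2}\|y^{(k)}\|_{L^2(Q)}.$$

Gauss quadrature and (5.2) give

$$\frac1\delta\int_Qy_2\,dt\ge\sum\omega_iy_2(s_i)-2\beta\ge c_k\sup_Q|y_1|-(2\delta)^{2k}-4\beta\ge16\delta^{2k}-4\beta .$$

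Since $4\delta\beta\le16\delta^{2k+1}+\frac14\int_Q|y^{(k)}|^2dt$, we obtain

$$\int_Qy_2\,dt\ge-\tfrac14\int_Q|y^{(k)}|^2dt .$$

Sum over $\mathcal D_2$ and use (5.1). It follows that (5.3) is at least $\frac14\int_{-1}^2|y^{(k)}|^2dt$. Thus $\bar X$ is the unique global minimizer. Since $g^0(t,(0,1))=-1$, it is regular of order $k$ by Corollary 1.5. This proves (b).

On $I$ we have $\nabla_Xg=(\partial_\xi G(t,0),-1)$. Suppose that the classical PMP holds, so that (4.6) holds. The second component of (4.6) gives $d\mu=\lambda_0\,dt$ on $[0,1]$. The first component then gives $\lambda_0\,\partial_\xi G(t,0)=0$ a.e. on $[0,1]$.

But $\partial_\xi G(t,0)=1$ on $F$, which has positive measure in $[0,1]$. Hence $\lambda_0=0$ and $\mu=0$. As in Section 4.3, $\gamma=0$ as well, a contradiction. The same computation with $\lambda_0=1$ excludes (1.4). □

### 5.2. A shortest path with non-normal acceleration

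Take $k=1$. In cylindrical coordinates $(r,t,z)$ on $\mathbb R^3$, where $t$ is the angle, let

$$\Omega=\{-1<t<2,\ \ r>0,\ \ r\ge1+G(t,z)\}.$$

Near the unit circle, the obstacle is bounded by a Lipschitz graph that is differentiable and $\rho$-smooth at every point.

**Proposition 5.2.** *The circular arc $\{r=1,\ z=0,\ 0\le t\le1\}$ is a shortest path in $\Omega$ between its endpoints. For $t\in F$, its acceleration makes an angle of $45^\circ$ with the normal line of the obstacle.*

**Proof.** For $t\in F$ the tangent plane of the obstacle has normal line spanned by $e_r-e_z$, while the acceleration is $-e_r$. This gives the second assertion.

Consider a competing curve, parametrized by arc length. For $t\in[0,1]$ let $\tau(t)$ be the first moment at which its angle equals $t$, and let $y(t)$ be the value of $(z,r-1)$ at that moment. Then $\tau$ is increasing and $y_2\ge G(t,y_1)$. So (5.1) and (5.2) hold.

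For small $h>0$, the distance from the point with parameter $\tau(t)$ to the half-plane of angle $t+h$ is $(1+y_2(t))\sin h$. By (5.1), it follows that $\tau'\ge1$ a.e. outside $\bigcup\mathcal D_2$.

Now let $Q=[t',t'']\in\mathcal D_2$ have length $\delta$. Consider the part of the curve between $\tau(t')$ and $\tau(t'')$. Let $L$ be its length, $r_*$ its least radius, and $\omega$ the diameter of its projection to the $(z,r)$-plane. By (5.2),

$$r_*\ge1+(H-4)\delta^2-2\omega .$$

Minkowski's inequality and $r_*^2\ge2r_*-1$ give

$$L^2\ge r_*^2\delta^2+\omega^2\ge\delta^2+2(H-4)\delta^4-4\delta^2\omega+\omega^2\ge\delta^2+2(H-6)\delta^4\ge\delta^2 .$$

Thus $\tau$ increases by at least $\delta$ on $Q$. Adding these estimates, we find $\tau(1)\ge1$. □

### 5.3. Processes that are not regular

On $[0,3]$, minimize $x(3)$ subject to

$$\dot x=1_{[0,1]}(t)\,u,\qquad|u|\le1,\qquad x(0)=0,\qquad g(t,x(t))\le0.$$

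To define $g$, put $\omega(t)=e^{-1/(t-2)^2}$ and take $\Xi\in C_c^\infty(-2,0)$ with $\Xi(-1)=3$. Let

$$g(t,x)=x-\omega(t)+\omega(t)\,\Xi(x/\omega(t))\quad(t\ne2),\qquad g(2,x)=x.$$

This function is Lipschitz and is $C^\infty$ outside $(2,0)$. At $(2,0)$ it differs from $x$ by a flat remainder. So it has Taylor expansions of all orders at every point.

The process $\bar x=\bar u=0$ is feasible, with $I=\{2\}$. Suppose that $x(3)=-\varepsilon$ with $\varepsilon>0$ small. At a time $t\in(1,3)$ with $\omega(t)=\varepsilon$ we then have $g(t,x(t))=\varepsilon>0$. Hence $(\bar x,\bar u)$ is a strong local minimizer.

In the classical PMP we would have $p=-\lambda_0-\mu(\{2\})$ on $[0,1]$, and (1.2) forces $p=0$ there. All multipliers would vanish. So the regularity hypothesis cannot be omitted from Theorem 1.4.

## Appendix A

Here we prove Lemma 5.1.

*The set $F$.* Put $h_j=H(2^{1-j})^{2k}$. For large $j$ define $\ell_j$ by $\rho(\ell_j)=h_j$. On $[\ell_{j+1},\ell_j]$ we have $\rho^{-1/(2k)}\ge c\,2^j$. Therefore

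$$\sum_{j\ge j_0}2^j\ell_j\le2\sum_{j\ge j_0}2^j(\ell_j-\ell_{j+1})\le C\int_0^{\ell_{j_0}}\rho(r)^{-1/(2k)}dr .$$

The right side tends to zero as $j_0\to\infty$.

Let $O$ be the union of the intervals $(s-\ell_j,s+\ell_j)$, where $j\ge j_0$ and $s$ runs over the Gauss nodes of all dyadic intervals of length $2^{-j}$. Put $F=\mathbb R\setminus O$ and $d=\operatorname{dist}(\cdot,F)$.

The set $O$ is $1$-periodic, and its measure in $[0,1]$ is at most $2k\sum2^j\ell_j$. We choose $j_0$ so that this number is as small as desired, and less than $1$. Then $\ell_j\le2^{-j}$ for $j\ge j_0$, and all components of $O$ have length less than $1$.

*The function $G$.* On a component $(t',t'')$ of $O$ put

$$\tilde d(t)=\frac{(t-t')(t''-t)}{t''-t'}.$$

Then $d/2\le\tilde d\le d$ and $|\tilde d'|\le1$.

Let $\hat\rho(r)$ be the average of $\rho(rs)$ against a smooth probability density in $s$ supported in $(2,4)$. This function is smooth for $r>0$, and

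$$\rho(2r)\le\hat\rho(r)\le C\rho(r),\qquad|\hat\rho'(r)|\le C\rho(r)/r .$$

In particular, $\hat\rho'$ is bounded on $(0,1]$.

Take a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set $G_0(t,\xi)=\xi$ for $t\in F$. For $t\in O$ set

$$G_0=\theta_1\xi+(1-\theta_1)\theta_2|\xi|,\qquad\theta_1=\theta\Big(\frac{|\xi|}{\hat\rho(\tilde d(t))}\Big),\qquad\theta_2=\theta\Big(\frac{2|\xi|}{\tilde d(t)^{2k}}\Big).$$

Finally, put

$$G=G_0+\theta(2|\xi|/h_{j_0})\,(|\xi|-G_0).$$

Since $|G_0|\le|\xi|$, we have $G\ge G_0$. Also $G=G_0$ for small $|\xi|$, and $G=|\xi|$ for $|\xi|\ge h_{j_0}$.

*Proof of (a).* Near a point $(t,0)$ with $t\in O$ we have $G_0=0$. Near a point $(t,\xi)$ with $t\in F$ and $\xi\ne0$ we have $G_0=\xi$. Hence $G_0$ is smooth outside $F\times\{0\}$.

We have $G_0=\xi$ unless $|\xi|\le2\hat\rho(\tilde d(t))$. Consequently

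$$|G_0(t,\xi)-\xi|\le C\rho(d(t))\le C\rho(|t-t_0|)\quad\text{for every }t_0\in F.$$

This gives the expansion in (a), and the continuity of $G_0$.

On the supports of the derivatives of $\theta_1$ and $\theta_2$, the quantity $|\xi|$ is comparable to $\hat\rho(\tilde d)$ and $\tilde d^{2k}$, respectively. It follows that

$$|\partial_\xi G_0|\le C,\qquad|\partial_tG_0|\le C\big(|\hat\rho'(\tilde d)|+\tilde d^{2k-1}\big)\le C .$$

So $G_0$ is continuous and has bounded gradient outside a subset of a line. Hence $G_0$ and $G$ are Lipschitz.

*Proof of (b).* Let $Q$ have length $\delta=2^{-j}$, and let $|\xi|\le h_j$. At any time $t$ with $d(t)\ge\ell_j$ we have $|\xi|\le\rho(d(t))\le\hat\rho(\tilde d(t))$. Thus $\theta_1=0$, and

$$G(t,\xi)\ge\theta_2|\xi|\ge\max\{0,\ |\xi|-d(t)^{2k}\}.\tag{A.1}$$

If $d\ge\ell_j$ throughout $Q$, then $Q$ is of type 1. Otherwise $d\le\ell_j+\delta\le2\delta$ throughout $Q$. The Gauss nodes of $Q$ satisfy $d\ge\ell_j$ by construction, so (A.1) shows that $Q$ is of type 2.

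If $j=j_0$ and $|\xi|\ge h_{j_0}$, then $G=|\xi|$ satisfies the inequalities of both types. □
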